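\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,times,mdframed}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\fl}{\operatorname{fl}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\LWE}{\mathsf{L}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\va}{\boldsymbol{a}}
\newcommand{\vb}{\boldsymbol{b}}
\newcommand{\vg}{\boldsymbol{g}}
\newcommand{\vs}{\boldsymbol{s}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\vw}{\boldsymbol{w}}
\newcommand{\vx}{\boldsymbol{x}}
\newcommand{\vz}{\boldsymbol{z}}
\newcommand{\vth}{\boldsymbol{\theta}}
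\newcommand{\vxi}{\boldsymbol{\xi}}
\newcommand{\mA}{\boldsymbol{A}}
\newcommand{\mG}{\boldsymbol{G}}
\newcommand{\mH}{\boldsymbol{H}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mP}{\boldsymbol{P}}
\newcommand{\mX}{\boldsymbol{X}}

\title{\LARGE\bf A Square-Root Precision Threshold for In-Context Learning of Neural Quantum States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Transformer that learns a quantum state in context reads random configurations with their amplitudes and predicts the amplitudes of new configurations. Existing guarantees treat the given amplitudes as exact. In this paper, we ask how many significant bits they must carry. We consider an $n$-qubit state that is known up to one phase rotation per qubit, and show that the answer is $\sqrt n$ up to logarithmic factors. For every state, $O(\sqrt{n\log\log n})$ bits allow the rotated state to be recovered in polynomial time. Conversely, assuming hardness of learning with errors, every polynomial-size Transformer has negligible fidelity at $n^{1/2-\delta}$ bits, although a constant number of bits is enough information. This lower bound holds around every efficiently evaluable state with extensive local entropy. We prove that this entropy condition holds for all states with Lipschitz log-amplitudes, and for all eigenstates of local Hamiltonians whose energy density lies below that of every configuration, with or without a gap. Finally, under exponential hardness of learning with errors, the optimal size of a learner at $b$ bits is $\exp(\wt\Theta(n/b^2))$ for $n^{1/3}\le b\le\sqrt n$.
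\end{abstract}

\section{Introduction}

Neural quantum states (NQS) describe a many-body wavefunction by a network that maps a configuration to its amplitude \cite{CT}. Transformers are now a common choice of network, and a single trained model can serve a whole family of states \cite{ZD}. The phase of the wavefunction remains a central difficulty \cite{Rigo}. In particular, networks fitted to a random subset of amplitudes often generalize much worse on signs than on moduli \cite{West}.

Qin, Qu and Hero \cite{QQH}, building on \cite{LJ}, recently gave a theory of in-context learning (ICL) for NQS. A fixed Transformer receives $N$ independent configurations, each labelled by the real and imaginary parts of its amplitude, and predicts the amplitude at a query. They prove a mean squared error of order $\sqrt{\log N/N}$. For the normalized state of $n$ qubits, their bound is multiplied by $2^n$ and by a constant that depends on the class of states. It therefore does not decide which physical families can be learned to high fidelity with polynomial resources, and they ask for conditions intrinsic to the quantum problem.

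The labels in \cite{QQH} are exact, whereas a computer stores them in floating point. This looks harmless, since rounding every amplitude to $b$ significant bits moves the state by at most $2^{-b}$ in norm, whatever the system size. We examine whether it is.

\medskip
\begin{mdframed}[linewidth=0.3pt]
\centering {\bf Question}: How many bits of each amplitude does a polynomial-size Transformer need in order to learn a quantum state in context?
\end{mdframed}
\medskip

In this paper, we answer the question for the family obtained from a reference state by an unknown phase rotation of each qubit. This family lies inside every NQS ansatz with complex visible biases, so lower bounds for it pass to those classes. We first show that, for every reference state, a squared error of $O(n\log N/N)$ in the full state is reached in polynomial time once the labels carry about $\sqrt n$ bits (Theorem~\ref{thm:upper}). We then show that any nonnegligible fidelity from substantially fewer bits would solve learning with errors (LWE), provided the reference state is efficiently evaluable and has extensive local entropy (Theorem~\ref{thm:lower}). Finally, we derive this entropy from a single inequality on the energy (Theorem~\ref{thm:spread}). The same threshold thus governs product states, restricted Boltzmann machines, a critical spin chain and the toric code (Corollary~\ref{cor:main}).

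Both directions use lattices. The algorithm extends the small-determinant analysis of \cite{DvW,EH}. The reduction follows the scheme of \cite{BLMR} and the rounding argument of \cite{BPR}; for the uniform superposition, the lower bound essentially follows from those two works. The main new steps are to embed LWE into the correlated Born distribution of a given state, with only a constant-factor loss of dimension, and to show that eigenstates admit this embedding. A detailed comparison is given in Section~\ref{sec:physical}.

{\bf Notation}: Vectors and matrices are bold, and $\log$ has base two. We write $\T=\R/\Z$ and $\ee(t)=\exp(2\pi it)$. The restriction of $\vx$ to a set $S$ of sites is $\vx_S$. The symbols $O$, $\Omega$, $\lesssim$ hide constants, and $\wt\Theta$ also hides powers of $\log n$. Circuits are Boolean, their size counts inputs and outputs, and they output numbers as fractions written in binary.

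\section{Basic Concepts for In-Context Learning at Finite Precision}

\subsection{Neural Quantum States and Local Phase Rotations}

Fix a reference state $\psi_0:\{0,1\}^n\to\C$ with $\|\psi_0\|_2=1$, and let $\mu=|\psi_0|^2$ be its Born distribution. The states to be learned are
\begin{equation}\label{eq:orbit}
\psi_{\vth}(\vx)=\ee(\vth^\top\vx)\,\psi_0(\vx),\qquad \vth\in\T^n .
\end{equation}
They all have the same Born distribution and the same entanglement.

Two properties of $\psi_0$ will matter. The first is the cost of representing it. Let $Q(\ell)$ be the least size of a circuit computing a function $\wt\psi$ with $\|\wt\psi-\psi_0\|_2\le 2^{-\ell}$. A family of states is \emph{evaluable} if $Q(\ell)\le\poly(n,\ell)$. The normalization constant can be stored in the circuit, so the usual polynomial-size NQS are evaluable.

The second is local entropy. The conditional collision probability of a set $S$ of sites is
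\[
\col(S)=\E_{\vx\sim\mu}\big[\mu(\vx_S\mid\vx_{S^c})\big].
\]
For $\gamma\in(0,1]$, we call $\psi_0$ \emph{$\gamma$-spread} if for every integer $m\ge1$ there are $\lfloor\gamma n/m\rfloor$ pairwise disjoint sets $S$ with
\begin{equation}\label{eq:spread}
|S|\le m,\qquad \col(S)\le\gamma^{-1}2^{-\gamma m}.
\end{equation}
The sets need not be connected, and for small $m$ they may be empty.

\subsection{In-context Learning and Transformers}

Let $\fl_b(z)$ round the real and imaginary parts of $z$ to the nearest numbers with $b\ge1$ significant bits. A \emph{$b$-bit context} consists of pairs $(\vx_i,y_i)_{i=1}^N$, where the $\vx_i\sim\mu$ are independent and $y_i=\fl_b(\psi_{\vth}(\vx_i))$. In particular,
\begin{equation}\label{eq:label}
|y_i-\psi_{\vth}(\vx_i)|\le2^{-b}|\psi_{\vth}(\vx_i)| .
\end{equation}
The precision is relative, so the exponential smallness of amplitudes costs no bits.

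A \emph{learner of size $T$} is a circuit that reads the $\vx_i$, the signs and leading binary digits of the labels, and a query $\vx$, and returns a prediction $\wh\psi(\vx)$. Thus $T\ge\max\{n,N\}$. The learner may depend arbitrarily on $\psi_0$, which accounts for unlimited pretraining.

A polynomial-size Transformer, run in fixed-point arithmetic of polynomial word length, is a polynomial-size learner. Conversely, the architecture of \cite{QQH} realizes any learner with width and depth $\poly(T)$, if each token contains its input bits, a one-hot position, a constant and zero padding. Indeed, one ReLU layer copies the bits of token $i$ into a slot reserved for $i$, using $\max\{u+v-1,0\}=uv$ for bits $u,v$. One attention head with zero query and key matrices then sums the tokens. Further ReLU layers evaluate the gates. We may therefore state all results for learners.

To measure performance, put $R=\wh\psi/\psi_{\vth}$ on the support of $\mu$ and define
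\[
F=\frac{|\E_\mu R|^2}{\E_\mu|R|^2}=\frac{|\langle\psi_{\vth},\wh\psi\rangle|^2}{\sum_{\vx:\mu(\vx)>0}|\wh\psi(\vx)|^2}\in[0,1],
\]
with $F=0$ if the denominator vanishes. The fidelity of the normalized prediction is at most $F$. Moreover, $\E_\mu|R-1|^2\ge\E_\mu|R|^2-2|\E_\mu R|+1\ge1-F$. The left side is the normalized mean squared error used in the experiments of \cite{QQH}. When $F$ is negligible, the learner thus does essentially no better than predicting zero.

\subsection{Learning with Errors}

Let $q$ be a power of two and let $\vs\in\Z_q^k$ be uniform. An LWE sample is $(\va,\va^\top\vs+\varepsilon\bmod q)$. Here $\va\in\Z_q^k$ is uniform, and $\varepsilon$ is a rounded centered Gaussian of variance $k$, conditioned on $|\varepsilon|\le k$. Let $\LWE(k,q)$ be the infimum of size divided by advantage, over all circuits that distinguish independent LWE samples with a common $\vs$ from uniform pairs. We use three standard assumptions of increasing strength.
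\begin{itemize}
\item[(A1)] $\LWE(k,q)=k^{\omega(1)}$ whenever $q\le k^{O(1)}$.
\item[(A2)] $\LWE(k,q)=k^{\omega(1)}$ whenever $\log q\le k^{1-\Omega(1)}$.
\item[(A3)] $\LWE(k,q)\ge2^{\Omega(k/\log q)}$.
\end{itemize}
The first two are supported by quantum reductions from worst-case lattice problems \cite{Regev,PRS}. The third says that the best known attacks are optimal up to a logarithmic factor in the exponent.

\section{Precision Threshold of Neural Quantum States}

\subsection{Generalization Analysis above the Threshold}

The upper bound needs no assumption on the reference state.

\begin{theorem}\label{thm:upper}
Let $\psi_0$ and $\vth$ be arbitrary and let $N\ge2n$. Suppose that we are given independent $\vx_1,\dots,\vx_N\sim\mu$, any labels satisfying \eqref{eq:label}, and the arguments of $\psi_0(\vx_i)$ to within $2^{-b}$. The following hold with probability at least $1-N^{-n}$.
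\begin{itemize}
\item[(i)] An estimator with unrestricted running time returns $\wh\vth$ with $\|\psi_{\wh\vth}-\psi_{\vth}\|_2^2\lesssim n\log N/N+4^{-b}$.
\item[(ii)] Let $2\le\beta\le N$ be an integer and assume, for a universal constant $C_0$, that
\begin{equation}\label{eq:bits}
b\ge C_0\left(\sqrt{\frac{n\log N\log\beta}{\beta}}+\log N\right).
\end{equation}
Then a deterministic algorithm, running in time $2^{O(\beta)}$ times a polynomial in its input length, returns $\wh\vth$ with
\[
\|\psi_{\wh\vth}-\psi_{\vth}\|_2^2\lesssim\frac{n\log N}{N}.
\]
\end{itemize}
The same bounds hold for $\|\psi_{\wh\vth}\psi_{\wh\vth}^\dagger-\psi_{\vth}\psi_{\vth}^\dagger\|_F^2$.
\end{theorem}

The proof is in Appendix~\ref{app:upper}. The constants are universal and there is no factor $2^n$. By part (i), a constant number of bits per label is enough information for any fixed accuracy. For $N=\poly(n)$ and $\beta=\lceil\log N\rceil$, part (ii) runs in polynomial time with $b=O(\sqrt{n\log\log n})$.

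If $\psi_0\ge0$, the algorithm needs no knowledge of $\psi_0$. In particular, it learns all complex product states. A constant bit appended to $\vx$ accounts for the global phase, and estimating the moduli by empirical frequencies adds $O(n/N)$ to the expected error.

\paragraph{Proof Sketch}
Let $\mX$ be the matrix with rows $\vx_i^\top$. The labels give $\mX\vth$ modulo $\Z^N$, up to a small error. After projecting out the range of $\mX$, finding the missing integers becomes a closest vector problem. The lattice has rank close to $N$, but it is generated by vectors of length at most one and has determinant at least $N^{-n/2}$. In a reduced basis, only about the first $\sqrt n$ directions can therefore be very short when $\beta$ is small. The other directions are decoded exactly, and the exponential loss of lattice reduction is paid only on the short ones.

\subsection{Hardness Analysis below the Threshold}

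The next theorem is a reduction and involves no unproved assumption.

\begin{theorem}\label{thm:lower}
For every $\gamma\in(0,1]$ there are $c,C>0$ with the following property. Let $\psi_0$ be $\gamma$-spread. Suppose that a learner of size $T$ achieves $\E[F]\ge1/T$ from $b$-bit contexts, where $\vth$ is uniform on $\T^n$. Put
\[
\ell=b+20\lceil\log T\rceil,\qquad k=\lfloor cn/\ell\rfloor .
\]
If $k\ge1$, then
\begin{equation}\label{eq:reduction}
\LWE(k,2^\ell)\le\big(T\,Q(2\ell)\big)^{C}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The result concerns a random rotation and correctly rounded labels, with no added noise. The exponent $1/2$ can be read off from the parameters. The LWE instance has dimension about $n/b$ and a modulus of about $b$ bits, and it is believed to be hard while $n/b$ is sufficiently larger than $b$.

Some complexity assumption is unavoidable in drawing this conclusion. By \eqref{eq:master} below, an efficient polynomial-factor approximation of the closest vector problem would make $O(\log n)$ bits sufficient.

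\paragraph{Proof Sketch}
We convert an LWE vector $\va$ into a Born sample $\vx$ with $\mG\vx\equiv\va\pmod q$, for a fixed matrix $\mG$. Starting from an ordinary Born sample, we resample disjoint sets of $O(\log T)$ sites. Each set is conditioned so that a linear hash of its bits encodes the next digit of $\va$. By \eqref{eq:spread}, the hash was almost uniform to begin with, so the distribution barely changes. The LWE label then supplies the phase of $\psi_{\vth}(\vx)$ for a shift of $\mG^\top\vs/q$, and rounding erases the LWE error. A learner with nonnegligible $F$ correlates with fresh labels, which is impossible when the labels are uniform.

\subsection{Physical States Exhibiting the Threshold}\label{sec:physical}

It remains to show that states of interest are spread. Some condition is needed: a basis state or the $W$ state can be learned by memorizing the context.

\begin{theorem}\label{thm:spread}
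Each of the following conditions implies that $\psi_0$ is $\gamma$-spread, with $\gamma>0$ depending only on $\kappa$ in case (i), and only on $r$ and $\Delta$ in case (ii).
\begin{itemize}
\item[(i)] For some $\kappa\in(0,1]$, we have $|\psi_0(\vx')|\ge\kappa|\psi_0(\vx)|$ whenever $\vx$ and $\vx'$ differ in one bit.
\item[(ii)] We have $\mH\psi_0=E\psi_0$, where $\mH=\sum_j\mH_j$ is a sum of Hermitian terms of norm at most one, each term acts on at most $r$ qubits, and each qubit is acted on by at most $r$ terms. Moreover, for some $\Delta\in(0,1]$,
\begin{equation}\label{eq:energy}
\langle\vx|\mH|\vx\rangle\ge E+\Delta n\qquad\text{whenever }\mu(\vx)>0 .
\end{equation}
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:spread}. Case (i) says that $\log|\psi_0|$ is Lipschitz in the Hamming distance. It covers Jastrow states and real restricted Boltzmann machines with bounded total weight per site, multiplied by an arbitrary phase.

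Case (ii) says that quantum fluctuations lower the energy extensively. It requires no gap, geometry or sign structure. Evaluable examples are the cluster state, stabilizer ground states of the toric code, and the half-filled ground state of the critical XX chain, whose amplitudes are determinants. Condition \eqref{eq:energy} also holds for the ground state of the disordered Ising chain simulated in \cite{QQH}, at any fixed transverse field $h\neq0$. Tilting every spin of the best classical configuration by a small angle $\varphi$ gains energy $|h|n\sin\varphi$ and costs only $O(n\varphi^2)$.

Combining the three theorems gives the threshold.

\begin{corollary}\label{cor:main}
Consider a family of $\gamma$-spread states with $\gamma$ fixed, and let $\vth$ be uniform. Every polynomial-size learner has $\E[F]=n^{-\omega(1)}$ in each of the following cases:
\begin{itemize}
\item[(a)] (A1) holds, $b=O(\log n)$, and $Q(\ell)\le\poly(n,2^\ell)$;
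\item[(b)] (A2) holds, $b\le n^{1/2-\delta}$ for a fixed $\delta>0$, and the family is evaluable;
\item[(c)] (A3) holds, $b=o(\sqrt{n/\log n})$, and the family is evaluable.
\end{itemize}
For every evaluable family, a polynomial-size learner has expected fidelity $1-o(1)$ at $b=O(\sqrt{n\log\log n})$. Finally, let $T^\star(b)$ be the least size of a learner with expected fidelity at least $1/2$. For an evaluable spread family, (A3) implies
\begin{equation}\label{eq:tradeoff}
\frac{n}{b^2}\ \lesssim\ \log T^\star(b)\ \lesssim\ \frac{n\log^2n}{b^2}\qquad\text{for } n^{1/3}\le b\le\sqrt n .
\end{equation}
\end{corollary}

The proof is in Appendix~\ref{app:cor}. It uses the hypothesis on $Q$ in (a) only for $\ell=O(\log n)$. In that range the hypothesis is automatic for the unique ground state of a uniformly gapped chain, which has matrix product approximations of polynomial bond dimension to any inverse-polynomial error \cite{AKLV}. Hence, under (A1), \emph{no gapped chain satisfying \eqref{eq:energy} has a ground state whose local phase rotations can be learned efficiently in context from labels with a fixed number of significant bits.}

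The obstruction relies on two features of the problem. First, the phases are continuous: if $\vth\in\{0,\frac12\}^n$, Gaussian elimination over $\mathbb F_2$ succeeds at constant precision. Second, the examples are independent: two nonzero amplitudes at configurations that differ only in bit $j$ would reveal the $j$th rotation directly.

We now compare these results with earlier work.
\begin{itemize}
\item \textbf{Learning wavefunctions and tensors.} The guarantees of \cite{QQH,LJ} depend on a Fourier envelope of the whole function class, and do not conflict with our lower bound. Real rank-one tensors of any order can be completed from exact random entries by linear algebra \cite{GL}. LWE-hardness of noisy completion was shown in \cite{BBTV} for real tensors of order $k$ and rank $2^{k-1}$. Corollary~\ref{cor:main} locates the transition between tractable and hard already at complex rank one. LWE-hardness of phase estimation from measurement records was recently shown for a specially constructed ensemble of circuits \cite{LHY}, whereas our reference state is given.

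\item \textbf{Lattice reductions and algorithms.} Hardness of LWE with uniform binary sample vectors is due to \cite{BLMR}, and with random sparse vectors to \cite{BBTV}. For a cosine of a linear form in Gaussian inputs, \cite{SZB} proves hardness at inverse-polynomial noise and gives an algorithm at exponentially small noise. We obtain matching exponents, and do so for correlated distributions with no prescribed structure. Polynomial-time decoding of $q$-ary lattices with a square-root exponent appears in \cite{DvW,EH}, and \cite{EH} obtains the trade-off in $\beta$ by a quantum algorithm. Lemma~\ref{lem:decode} obtains a trade-off of that form classically.
\end{itemize}

\section{Conclusion}

For local phase rotations of a wide range of neural and physical states, efficient in-context learning becomes possible at $n^{1/2+o(1)}$ bits per amplitude. Below this precision the context still determines the state, but under LWE no polynomial amount of width, depth or context extracts it, however the model was trained.

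The results are asymptotic, and we have not estimated the system sizes at which the obstruction appears. A gap remains between $\sqrt{n/\log n}$ and $\sqrt{n\log\log n}$ bits. It is also open how much precision is needed when the entangled reference state is itself unknown, for example an arbitrary matrix product state of fixed bond dimension.

\newpage
\appendix

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

The proof has three parts. We show that fitting the context suffices, give a decoder for lattices whose determinant is not too small, and then combine the two. The standard lattice results (F1)--(F4) are stated in Appendix~\ref{app:aux}.

\subsection{From the Context to the Full State}

Let $f_{\vxi}(\vx)=|\ee(\vxi^\top\vx)-1|^2\in[0,4]$, so that $\|\psi_{\vth+\vxi}-\psi_{\vth}\|_2^2=\E_\mu f_{\vxi}$.

\begin{lemma}\label{lem:uniform}
With probability at least $1-N^{-n}$, every $\vxi\in\T^n$ satisfies
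\[
\E_\mu f_{\vxi}\le\frac2N\sum_{i=1}^Nf_{\vxi}(\vx_i)+O\Big(\frac{n\log N}{N}\Big).
\]
\end{lemma}

\begin{proof}
The grid of mesh $1/(Nn)$ in $\T^n$ has at most $N^{2n}$ points. For each of them, the Chernoff bound shows that the empirical mean is below $\frac12\E_\mu f_{\vxi}$ with probability at most $\exp(-N\E_\mu f_{\vxi}/32)$. This is at most $N^{-3n}$ when $\E_\mu f_{\vxi}\ge96n\ln N/N$. A union bound proves the claim on the grid. Moving $\vxi$ to the nearest grid point changes $f_{\vxi}$ by at most $4\pi/N$ everywhere.
\end{proof}

\subsection{Decoding by Block Reduction}

\begin{lemma}\label{lem:decode}
There is a universal constant $C_1$ with the following property. Let $\Lambda$ be a rational lattice, given together with vectors of $\Lambda$ of length at most one that span its linear hull. Suppose that $\det\Lambda\ge2^{-D}$ with $D>0$. For an integer $\beta\ge2$, put
\[
\Phi=\sqrt{D\log\beta/\beta}+\log\beta .
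\]
Given a rational target at distance $d\le2^{-C_1\Phi}$ from $\Lambda$, one can find a lattice vector within $2^{C_1\Phi}d$ of it, in time $2^{O(\beta)}$ times a polynomial in the input length.
\end{lemma}

\begin{proof}
After taking an orthogonal sum with some $\Z^j$, we may assume that the rank is $K\beta$. By (F1), we find a basis whose Gram--Schmidt lengths are all at most one. We apply (F3) to it and use the notation $\Lambda_i,\lambda_i,\Pi_i,V_i$ introduced there.

The volumes $V_i$ do not increase during the reduction, so $V_i\le1$. The projection of $\Lambda$ orthogonally to the first $i\beta$ basis vectors has determinant $\det\Lambda/V_i$. It contains a spanning set of vectors of length at most one, so Hadamard's inequality bounds this determinant by one. Hence
\begin{equation}\label{eq:volumes}
2^{-D}\le V_i\le1\qquad(0\le i\le K).
\end{equation}

Minkowski's bound $\lambda_i\le\sqrt\beta\,(\lambda_i\Pi_i)^{1/\beta}$ gives $\lambda_i\le\beta\,\Pi_i^{1/(\beta-1)}$. Inequality \eqref{eq:dual} gives $\Pi_i^{1/(\beta-1)}\le4\beta\lambda_{i+1}$. Therefore
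\[
\lambda_i\le4\beta^2\lambda_{i+1},\qquad \det\Lambda_i=\lambda_i\Pi_i\le(4\beta^2\lambda_{i+1})^\beta .
\]
Let $t=\lceil\sqrt{D/(\beta\log\beta)}\,\rceil$. For $t\le i<K$, these inequalities and \eqref{eq:volumes} yield
\[
2^{-D}\le\frac{V_i}{V_{i-t}}=\prod_{j=i-t}^{i-1}\det\Lambda_j\le\big((4\beta^2)^t\lambda_i\big)^{t\beta}.
\]
Since $D/(t\beta)\le\Phi$ and $t\log(4\beta^2)\le4\Phi$, we obtain $\lambda_i\ge2^{-5\Phi}$. As $\Phi\ge1$, this exceeds $2d$ when $C_1\ge7$.

Fix a closest lattice vector. We recover its coefficients in the blocks $i=K-1,\dots,t$ in turn. Subtract from the target the contribution of the later blocks, and project onto the span of $\Lambda_i$. The result is within $d<\lambda_i/2$ of the point of $\Lambda_i$ that has the correct coefficients, so (F2) finds this point.

The remaining target is at distance $d$ from the lattice generated by the first $\min\{t,K\}$ blocks. By (F4), we find a vector of that lattice within $\beta^{O(t)}d=2^{O(\Phi)}d$ of it.
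\end{proof}

\subsection{Combining the Estimates}

By \eqref{eq:label}, the arguments of $y_i$ and $\psi_{\vth}(\vx_i)$ differ by at most $\frac\pi22^{-b}$. We can therefore compute a rational vector $\vv$ with
\[
\vv=\mX\vth+\vz+\vw,\qquad \vz\in\Z^N,\quad\|\vw\|_\infty\le2^{-b},
\]
where $\mX\in\{0,1\}^{N\times n}$ has rows $\vx_i^\top$. Let $U$ be the range of $\mX$, let $\mP$ be the orthogonal projection onto $U^\perp$, and put $\Lambda=\mP\Z^N$.

This rational lattice is generated by the projected unit vectors, which have length at most one. The lattice $\Z^N\cap U$ contains the columns of $\mX$, so its determinant is at most $N^{n/2}$. Consequently,
\[
\det\Lambda=\frac1{\det(\Z^N\cap U)}\ge N^{-n/2},\qquad \operatorname{dist}(\mP\vv,\Lambda)\le\|\vw\|_2\le\sqrt N\,2^{-b}.
\]

Suppose that we find a vector of $\Lambda$ within $\Gamma\sqrt N2^{-b}$ of $\mP\vv$. Integer linear algebra writes it as $\mP\wh\vz$ with $\wh\vz\in\Z^N$. Solve $\mX\wh\vth=(\mI-\mP)(\vv-\wh\vz)$. Then
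\[
\mX(\wh\vth-\vth)\equiv\vw-\mP(\vv-\wh\vz)\pmod{\Z^N},
\]
and the right side has norm at most $(1+\Gamma)\sqrt N2^{-b}$. Using $|\ee(u)-1|\le2\pi|u|$ in Lemma~\ref{lem:uniform}, we get
\begin{equation}\label{eq:master}
\|\psi_{\wh\vth}-\psi_{\vth}\|_2^2\lesssim\frac{n\log N}{N}+(1+\Gamma)^24^{-b}.
\end{equation}

An exact closest vector has $\Gamma=1$, which proves (i). For (ii), take $D=\frac n2\log N$ in Lemma~\ref{lem:decode}. If $C_0$ is large enough, \eqref{eq:bits} gives $2^{-b}\le2^{-C_1\Phi}/N$. The lemma then applies with $\Gamma=2^{C_1\Phi}$, and the last term of \eqref{eq:master} is at most $4/N^2$.

Finally, unit vectors satisfy $\|\phi\phi^\dagger-\psi\psi^\dagger\|_F^2=2(1-|\langle\phi,\psi\rangle|^2)\le2\|\phi-\psi\|_2^2$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We first turn LWE vectors into Born samples, then build a distinguisher from the learner, and finally bound its advantage. Put $w=\lceil\log T\rceil$ and $q=2^\ell\ge2^bT^{20}$. Since $k\ge1$ forces $T\ge n\ge1/c$, we may assume that $T$ is large by taking $c$ small. We also have $k,\ell\le T$.

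Let $\wt\psi$ be computed by a circuit of size $Q(2\ell)$, with $\|\wt\psi-\psi_0\|_2\le q^{-2}$. Its normalized Born distribution $\wt\mu$ is within $2q^{-2}$ of $\mu$. Here and below, distances between distributions are in total variation.

\subsection{Encoding LWE Vectors as Born Samples}

The digit-by-digit encoding below is modelled on gadget sampling \cite{MP}.

\begin{lemma}\label{lem:sampler}
If $c$ is small enough in terms of $\gamma$, there are a matrix $\mG\in\Z^{k\times n}$ and a circuit of size $(TQ(2\ell))^{O_\gamma(1)}$ with the following properties. The circuit receives $\va\in\Z_q^k$, an independent sample from $\mu$, and fair coins. It either fails or returns $\vx\in\{0,1\}^n$ with $\mG\vx\equiv\va\pmod q$. If $\va$ is uniform, the law of its output is within $O(T^{-6})$ of $\mu$.
\end{lemma}

\begin{proof}
Let $p=2^w$, $t=\lceil\ell/w\rceil$ and $m=\lceil(15w+\log(1/\gamma))/\gamma\rceil=O_\gamma(w)$. For small $c$ we have $kt\le2cn/w\le\gamma n/m$. By \eqref{eq:spread}, there are disjoint sets $S_{j,u}$, indexed by $1\le j\le k$ and $0\le u<t$, of size at most $m$ and with $\col(S_{j,u})\le p^{-15}$.

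For each such set $S$, Lemma~\ref{lem:hash} provides a vector $\vg=\vg_{j,u}\in\{0,\dots,p-1\}^n$ supported on $S$ with the following property. For $\vx\sim\mu$, the pair $(\vx_{S^c},\vg^\top\vx\bmod p)$ is within $T^{-7}$ of $(\vx_{S^c},d)$, where $d\in\Z_p$ is uniform and independent. Let the $j$th row of $\mG$ be $\sum_up^u\vg_{j,u}^\top$.

The circuit starts from the given sample $\vx$. For each $j$, it lifts the $j$th entry $a_j$ of $\va$ to a uniformly chosen $\rho\in\Z_{p^t}$ with $\rho\equiv a_j\pmod q$; note that $q$ divides $p^t$. For $u=0,\dots,t-1$, it then performs the following step with $S=S_{j,u}$ and $\vg=\vg_{j,u}$.
\begin{enumerate}
\item Write $\rho=d+p\rho'$ with $0\le d<p$.
\item Resample $\vx_S$ from $\wt\mu$, conditioned on $\vx_{S^c}$ and on $\vg^\top\vx\equiv d\pmod p$. Fail if this event has mass zero.
\item Replace $\rho$ by $\rho'+(d-\vg^\top\vx)/p$, taken modulo $p^{t-u-1}$.
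\end{enumerate}
Resampling takes at most $2^m=T^{O_\gamma(1)}$ evaluations of $\wt\psi$. With fair coins it can be done within distance $T^{-7}$, while always respecting the conditioning.

The sets are disjoint, so later steps do not change $\vg_{j,u}^\top\vx$. Unwinding the updates of $\rho$ gives $a_j\equiv\sum_up^u\vg_{j,u}^\top\vx\pmod q$, as required.

To analyze the distribution, suppose that before some step $\vx\sim\mu$, and that $\rho$ and the unused entries of $\va$ are uniform and independent of $\vx$ and of each other. The resampling depends only on $(\vx_{S^c},d)$. If this pair had the law of $(\vx_{S^c},\vg^\top\vx\bmod p)$ under $\wt\mu$, the new $\vx$ would have law exactly $\wt\mu$. The actual law of the pair is within $T^{-7}+2q^{-2}$ of that one. So the new $\vx$ is within $O(T^{-7})$ of $\mu$.

Moreover, $\rho'$ is uniform and independent of $d$ and of the new $\vx$. The new $\rho$ is therefore uniform and independent of the new $\vx$. Each step thus preserves the assumed joint law up to $O(T^{-7})$, and there are $kt\le T$ steps.
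\end{proof}

\subsection{Construction of the Distinguisher}

If $\vth'$ is uniform on $\T^n$, then so is
\begin{equation}\label{eq:theta}
\vth=\vth'+\mG^\top\vs/q .
\end{equation}
By averaging, we can fix $\vth'$ so that $\E[F]\ge1/T$ when $\vth$ is given by \eqref{eq:theta} with $\vs$ uniform. The distinguisher stores $O(\ell)$ bits of each entry of $\vth'$.

Set $M=800T^2$ and $\eta=8T/q$. The distinguisher takes $N+M$ pairs $(\va_i,v_i)$ and converts each $\va_i$ to $\vx_i$ by Lemma~\ref{lem:sampler}. Using $\wt\psi$, it computes a rational approximation $\wt z_i$ of
\[
z_i=\ee(v_i/q)\,\psi_{\vth'}(\vx_i).
\]
Let $\mathcal E$ be the event that no conversion fails and that every $\vx_i$ satisfies $\mu(\vx_i)>0$ and $|\wt\psi(\vx_i)-\psi_0(\vx_i)|\le|\psi_0(\vx_i)|/(2q)$. The configurations violating the last inequality have $\mu$-mass at most $4q^2\|\wt\psi-\psi_0\|_2^2\le4q^{-2}$. Hence $\Pr(\mathcal E)\ge1-O(T^{-4})$. On $\mathcal E$ we can ensure that $|\wt z_i-z_i|\le|z_i|/q$.

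The distinguisher rejects if a conversion fails or some $\wt z_i$ is zero. Otherwise it proceeds as follows.
\begin{enumerate}
\item If, for some $i\le N$, the map $\fl_b$ is not constant on the closed disc of radius $\eta|\wt z_i|$ about $\wt z_i$, accept.
\item Otherwise run the learner on the context $(\vx_i,\fl_b(\wt z_i))_{i\le N}$, and put $R_i=\wh\psi(\vx_i)/\wt z_i$ for $i>N$. Accept if and only if
\[
W(R):=\frac{|\sum_{i>N}R_i|}{(\sum_{i>N}|R_i|^2)^{1/2}}\ge4\sqrt T,
\]
where $W(0)=0$.
\end{enumerate}
After squaring, all comparisons are between rational numbers.

We record a stability property of $W$. If $|R_i-R_i^*|\le\eta|R_i^*|$ for all $i>N$, then the normalized vectors differ by at most $2\eta$ in norm, so
\begin{equation}\label{eq:stable}
|W(R)-W(R^*)|\le2\eta\sqrt M\le1 .
\end{equation}

\subsection{Bounding the Advantage}

\paragraph{LWE samples.}
Here $v_i\equiv\va_i^\top\vs+\varepsilon_i$ and $\mG\vx_i\equiv\va_i$ modulo $q$. Therefore $z_i=\ee(\varepsilon_i/q)\psi_{\vth}(\vx_i)$, with $\vth$ as in \eqref{eq:theta}. Since $|\varepsilon_i|\le T$, on $\mathcal E$ we have
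\[
|\wt z_i-\psi_{\vth}(\vx_i)|\le(2\pi T+1)|z_i|/q\le\eta|\wt z_i| .
\]
So either step 1 accepts, or the learner receives exactly the labels $\fl_b(\psi_{\vth}(\vx_i))$.

Let $R_i^*=\wh\psi(\vx_i)/\psi_{\vth}(\vx_i)$, where $\wh\psi$ is the prediction from these correct labels. By \eqref{eq:stable}, the distinguisher accepts on $\mathcal E$ whenever $W(R^*)\ge5\sqrt T$. The vector $R^*$ depends only on $\vs$ and the $\vx_i$. At a cost of $O(T^{-4})$, we may take the $\vx_i$ to be independent samples from $\mu$, independent of $\vs$.

Since $F\le1$ and $\E[F]\ge1/T$, we have $F\ge1/(2T)$ with probability at least $1/(2T)$. Condition on a secret and a context for which this holds. The $R_i^*$ are then independent copies of a variable $Y$ with $|\E Y|^2=F\E|Y|^2$. By Chebyshev's inequality, $|\sum R_i^*|\ge M|\E Y|/2$ except with probability $4/(MF)\le1/4$. By Markov's inequality, $\sum|R_i^*|^2\le4M\E|Y|^2$ except with probability $1/4$. When both hold, $W(R^*)^2\ge MF/16\ge25T$. The acceptance probability is thus at least $1/(4T)-O(T^{-4})$.

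\paragraph{Uniform samples.}
Condition on configurations for which $\mathcal E$ holds. The $v_i$ remain independent and uniform. For an independent uniform $u\in[0,1)$, the point $z_i'=\ee(u/q)z_i$ has uniform phase. The disc in step 1 lies inside the disc of radius $2\eta|z_i'|$ about $z_i'$. Since $2^b\eta\le8T^{-19}$, Lemma~\ref{lem:round} shows that step 1 accepts with probability $O(NT^{-6})=O(T^{-5})$.

Now condition also on $v_1,\dots,v_N$, which fixes $\wh\psi$. For $i>N$, the variables $R_i^*=\wh\psi(\vx_i)/z_i$ are independent, with mean zero and fixed moduli. Hence $\E[W(R^*)^2]\le1$. By \eqref{eq:stable}, acceptance in step 2 requires $W(R^*)\ge3\sqrt T$, which has probability at most $1/(9T)$.

\medskip
The advantage is therefore at least $\frac1{4T}-\frac1{9T}-O(T^{-4})\ge\frac1{8T}$. The initial Born samples and the coins are independent of the input, so we can fix them without decreasing the advantage. In particular, $\mu$ need not be efficiently samplable. The resulting circuit has size $(TQ(2\ell))^{O_\gamma(1)}$, which proves \eqref{eq:reduction}. \qed

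\section{Proof of Theorem~\ref{thm:spread}}\label{app:spread}

In case (i), flipping $j$ bits multiplies $\mu(\vx)$ by at least $\kappa^{2j}$. Summing over the subsets of $S$ gives $\mu(\vx_S\mid\vx_{S^c})\le(1+\kappa^2)^{-|S|}$. Any disjoint sets of size $m$ then satisfy \eqref{eq:spread} with $\gamma=\log(1+\kappa^2)$.

For case (ii), we use a few random terms of $\mH$ as a test that separates $\psi_0$ from the configurations in its support. Deducing entropy from a random test is familiar from quantum cryptography \cite{BF}. The difficulty here is that the terms do not commute, and we handle it with the eigenvalue equation.

\subsection{An Operator Bound on the Collision Probability}

\begin{lemma}\label{lem:operator}
If $\mA$ is positive definite and acts only on the qubits in $S$, then
\[
\col(S)^2\le\langle\psi_0|\mA|\psi_0\rangle\cdot\E_{\vx\sim\mu}\langle\vx|\mA^{-1}|\vx\rangle .
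\]
\end{lemma}

\begin{proof}
Let $\phi$ be the normalization of $\psi_0(\cdot,\vx_{S^c})$. By the Cauchy--Schwarz inequality,
\[
\mu(\vx_S\mid\vx_{S^c})=|\langle\vx_S|\phi\rangle|^2\le|\langle\vx_S|\phi\rangle|\le\langle\phi|\mA|\phi\rangle^{1/2}\langle\vx|\mA^{-1}|\vx\rangle^{1/2}.
\]
Average over $\vx\sim\mu$, apply Cauchy--Schwarz again, and use $\E_\mu\langle\phi|\mA|\phi\rangle=\langle\psi_0|\mA|\psi_0\rangle$.
\end{proof}

\subsection{A Random Product of Local Terms}

Terms acting on no qubit shift both sides of \eqref{eq:energy} equally and can be discarded. The number $J$ of remaining terms is at most $rn$. It is at least $\Delta n/2$, by \eqref{eq:energy} and $\|\mH\|\le J$. Set
\[
\delta=\Delta/r,\qquad\lambda=\delta/8,\qquad\zeta=3^{-r/2}\delta/16,\qquad\sigma=\zeta\delta/2 .
\]
Let $Z$ be any set of sites with $|Z|+m\le\sigma n$. We will find a suitable set $S$ disjoint from $Z$.

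Choose $s=\lfloor m/r\rfloor$ terms $j_1,\dots,j_s$ in turn. Each is uniform among the \emph{available} terms, meaning those whose support avoids $Z$ and the supports already chosen. At every step, at most $r\sigma n\le\zeta J$ terms are unavailable. So for any real numbers $c_j$,
\begin{equation}\label{eq:available}
\Big|\E[c_{j_u}\mid j_1,\dots,j_{u-1}]-\frac1J\sum_jc_j\Big|\le2\zeta\max_j|c_j| .
\end{equation}
Let $S$ be the union of the chosen supports, so that $|S|\le m$. Define
\[
\mA_u=\prod_{i\le u}(\mI+\lambda\mH_{j_i}).
\]
The factors have disjoint supports and are positive definite, with condition number at most $3$. We bound the two factors of Lemma~\ref{lem:operator} for $\mA=\mA_s$.

\paragraph{The eigenstate.}
Write $\langle\cdot\rangle$ for the expectation in $\psi_0$. Fix $j_1,\dots,j_{u-1}$ and put $c_j=\operatorname{Re}\langle\mA_{u-1}\mH_j\rangle/\langle\mA_{u-1}\rangle$ for every $j$, available or not. The eigenvalue equation gives $\sum_jc_j=E$. Taking the expectation in the vector $\mA_{u-1}^{1/2}\psi_0$ shows that
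\[
|c_j|\le\big\|\mA_{u-1}^{1/2}\mH_j\mA_{u-1}^{-1/2}\big\|\le3^{r/2},
\]
because at most $r$ factors of $\mA_{u-1}$ overlap $\mH_j$ and the others cancel. Since $\langle\mA_u\rangle=(1+\lambda c_{j_u})\langle\mA_{u-1}\rangle$, iterating \eqref{eq:available} gives
\begin{equation}\label{eq:quantum}
\E\langle\mA_s\rangle\le\exp\big(s\lambda(E/J+\delta/8)\big).
\end{equation}

\paragraph{The configurations.}
Fix $\vx$ with $\mu(\vx)>0$, and now put $c_j=\langle\vx|\mH_j|\vx\rangle\in[-1,1]$. By \eqref{eq:energy}, the mean of the $c_j$ is at least $E/J+\delta$. The vector $|\vx\rangle$ is a product state, and $(1+y)^{-1}\le1-y+2y^2$ for $|y|\le\frac12$. Hence
\[
\langle\vx|\mA_s^{-1}|\vx\rangle\le\prod_{u\le s}(1-\lambda c_{j_u}+2\lambda^2).
\]
We iterate \eqref{eq:available} again, using $2\zeta\le\delta/8$ and $2\lambda=\delta/4$, to obtain
\begin{equation}\label{eq:classical}
\E\langle\vx|\mA_s^{-1}|\vx\rangle\le\exp\big(-s\lambda(E/J+5\delta/8)\big).
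\end{equation}

\subsection{Selecting the Disjoint Sets}

Apply Lemma~\ref{lem:operator}, then Cauchy--Schwarz over the random terms, and then \eqref{eq:quantum} and \eqref{eq:classical}. This gives
\[
\E[\col(S)]\le\exp(-s\lambda\delta/4)=\exp(-s\delta^2/32)\le2\cdot2^{-m\delta^2/(32r)}.
\]
Some choice of $S$ meets this bound. Start with $Z=\emptyset$, select such a set, add it to $Z$, and repeat. We obtain $\lfloor\sigma n/m\rfloor$ disjoint sets. Thus $\psi_0$ is $\gamma$-spread with $\gamma=\min\{\sigma,\delta^2/(32r)\}$. \qed

\section{Proof of Corollary~\ref{cor:main}}\label{app:cor}

Suppose that a polynomial-size learner has $\E[F]\ge n^{-O(1)}$ for infinitely many $n$. After padding, it has size $T=\poly(n)$ and $\E[F]\ge1/T$ for those $n$. In all three cases $\ell=b+O(\log n)$ and $Q(2\ell)\le\poly(n)$. Theorem~\ref{thm:lower} then gives $\LWE(k,2^\ell)\le\poly(n)$, where $k=\Theta(n/\ell)\ge n^{\Omega(1)}$. In case (a) we have $2^\ell\le k^{O(1)}$. In case (b) we have $\ell\le k^{1-\Omega(1)}$. In case (c) we have $k/\ell=\omega(\log n)$. Each contradicts the corresponding assumption.

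For the lower bound in \eqref{eq:tradeoff}, take $T=T^\star(b)$. If $\log T>b$, we are done because $b\ge n/b^2$. Otherwise $\ell=O(b)$, so $k\ge1$ for large $n$ and $Q(2\ell)\le\poly(T)$. Then \eqref{eq:reduction} and (A3) give $\log T\gtrsim k/\ell\gtrsim n/b^2$.

For the upper bounds, take $N=n^2$; we may assume $b\le n$. Except with probability $N2^{-n}$, every example has $|\psi_0(\vx_i)|\ge2^{-n}$. Labels truncated after $4n$ binary places then satisfy \eqref{eq:label} with $b-1$ in place of $b$. A circuit of size $Q(4n)=\poly(n)$ supplies the required arguments of $\psi_0(\vx_i)$. It also lets the learner output $\psi_{\wh\vth}$ up to an exponentially small error in norm.

Theorem~\ref{thm:upper}(ii) therefore gives a learner of size $2^{O(\beta)}\poly(n)$ with expected fidelity $1-o(1)$, whenever $b-1$ satisfies \eqref{eq:bits}. The choice $\beta=\lceil\log N\rceil$ proves the polynomial-size claim. The choice $\beta=\lceil C'n\log^2n/b^2\rceil$, with $C'$ a large constant, proves the upper bound in \eqref{eq:tradeoff}. \qed

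\section{Auxiliary Materials}\label{app:aux}

We use four published results on rational lattices. All algorithms are deterministic, and running times are stated up to a polynomial factor in the input length. Gram--Schmidt vectors are denoted by $\vb_j^*$.
\begin{itemize}
\item[(F1)] \cite[Lemma 7.1]{MG} Given a basis and a maximal linearly independent set of lattice vectors of length at most one, a basis with all $\|\vb_j^*\|_2\le1$ can be found in polynomial time.

\item[(F2)] \cite{MV} Shortest and closest vectors in rank $\beta$ can be found in time $2^{O(\beta)}$.

\item[(F3)] \cite{GN} For a basis of rank $K\beta$, let $V_i$ be the volume spanned by its first $i\beta$ vectors, with $V_0=1$. For $0\le i<K$, let $\Lambda_i$ be the lattice generated by the next $\beta$ vectors, projected orthogonally to the first $i\beta$. Put $\lambda_i=\|\vb^*_{i\beta+1}\|_2$ and $\Pi_i=\prod_{j=2}^\beta\|\vb^*_{i\beta+j}\|_2$. Slide reduction, with (F2) as its oracle, runs in time $2^{O(\beta)}$ and never increases any $V_i$. In its output, $\lambda_i$ is the length of a shortest nonzero vector of $\Lambda_i$. Its dual condition, combined with Minkowski's bound, gives
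\begin{equation}\label{eq:dual}
\Pi_i\lambda_{i+1}\le(2\sqrt\beta\,\lambda_{i+1})^\beta\qquad(0\le i<K-1).
\end{equation}

\item[(F4)] \cite{GN,DH} In rank at most $t\beta$, the closest vector can be approximated within a factor $\beta^{O(t)}$ in time $2^{O(\beta)}$. Indeed, slide reduction achieves such a factor $\Gamma$ for the shortest vector, and \cite{DH} converts it to the factor $\Gamma^2\sqrt{t\beta}$ for the closest vector.
\end{itemize}

The next lemma is a form of the leftover hash lemma \cite{HILL}.

\begin{lemma}\label{lem:hash}
For every set $S$ and integer $p\ge2$, there is $\vg\in\{0,\dots,p-1\}^n$ supported on $S$ such that, for $\vx\sim\mu$, the pair $(\vx_{S^c},\vg^\top\vx\bmod p)$ is within $\frac12\sqrt{p\col(S)}$ of $(\vx_{S^c},d)$. Here $d\in\Z_p$ is uniform and independent of $\vx$.
\end{lemma}

\begin{proof}
Choose the entries of $\vg$ on $S$ uniformly. The difference of two distinct binary vectors has an entry $\pm1$, so their hashes agree with probability $1/p$. Fix $\vx_{S^c}$. Let $\chi$ be the collision probability of $\vx_S$ given $\vx_{S^c}$, and let $\nu_{\vg}$ be the conditional law of the hash. Then
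\[
\E_{\vg}\sum_d\big(\nu_{\vg}(d)-1/p\big)^2=\E_{\vg}\sum_d\nu_{\vg}(d)^2-1/p\le\chi .
\]
The expected distance of $\nu_{\vg}$ from uniform is thus at most $\frac12\sqrt{p\chi}$. Average over $\vx_{S^c}$, using $\E\chi=\col(S)$ and Jensen's inequality, and fix the best $\vg$.
\end{proof}

\begin{lemma}\label{lem:round}
Let $z=r\,\ee(u)$, where $r>0$ is fixed and $u$ is uniform on $\T$. The probability that $\fl_b$ is not constant on the closed disc of radius $\eta r$ about $z$ is $O((2^b\eta)^{1/3})$.
\end{lemma}

\begin{proof}
Put $\rho=(2^b\eta)^{1/3}$. We may assume $\rho\le\frac12$, so that $\eta\le\rho/2$. Except with probability $O(\rho)$, both $|\cos2\pi u|$ and $|\sin2\pi u|$ are at least $\rho$. Restricted to this event, each coordinate of $z$ has density at most $1/(\pi\rho r)$.

On this event, if $\fl_b$ is not constant on the disc, then some coordinate is within $\eta r$ of a rounding threshold whose modulus lies in $[\rho r/2,2r]$. These thresholds are $\Omega(2^{-b}\rho r)$ apart, so there are $O(2^b/\rho)$ of them. The remaining probability is therefore $O(2^b\eta/\rho^2)=O(\rho)$.
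\end{proof}

\end{document}
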